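# Adversarial vulnerability for any classifier: an elementary proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fawzi, Fawzi and Fawzi bounded the robustness of every classifier on data produced by a smooth generator with a Gaussian latent vector. Their proof quotes the Gaussian isoperimetric inequality, which carries the difficulty of the result. We prove their theorem from scratch, with a proof of sharp Gaussian isoperimetry that takes about a page. The idea is to symmetrize a set along lines orthogonal to its barycenter. If the set violates the inequality, so does the new set, and the squared length of the barycenter grows by a fixed amount. This cannot go on, because the barycenter is bounded. The argument uses one-variable calculus, Fubini's theorem and Jensen's inequality. It also removes a constant from the two explicit bounds of the theorem, and we correct a misprint in one of them.

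## 1 Introduction

A small change to an input can change the label that a classifier gives it. Fawzi, Fawzi and Fawzi [1] showed that this is unavoidable when the data are a smooth image of a Gaussian vector. Their main theorem gives a sharp lower bound on the fraction of inputs that lie near a decision boundary, whatever the classifier.

The deduction in [1] is short because it starts from Gaussian isoperimetry. A simpler complete proof therefore requires a simpler proof of that inequality. This paper provides the following.

- We prove Gaussian isoperimetry directly in the form that is needed, for arbitrary measurable sets and neighborhoods of any radius. There is no smoothing, compactness argument, limit theorem or notion of perimeter.
- We deduce all three bounds of [1, Theorem 1]. The two explicit bounds follow from a shift of the Gaussian density and Jensen's inequality, with the constant $\sqrt{\pi/2}$ improved to $1$.

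No result from the references is used in the proofs.

## 2 Related work

Gaussian isoperimetry is due to Borell [2] and to Sudakov and Tsirelson [3], who obtained it as a limit of isoperimetry on spheres. The standard short proofs go through Bobkov's functional inequality. Bobkov [4] derived it from a two-point inequality, tensorization and the central limit theorem. Bakry and Ledoux [5, 6] used the Ornstein–Uhlenbeck semigroup, and [7, 8] used stochastic calculus. To reach the statement needed here, these routes then approximate indicators by regular functions and integrate the resulting perimeter bound over the radius. See [9] for a survey.

Two earlier works are closest to ours. The first is Ehrhard's proof [10]. The symmetrization we use is his, as is the fact that it does not increase the measure of neighborhoods. His proof goes on to show that an infinite sequence of symmetrizations takes a planar set to a half-plane, and builds the higher-dimensional case on this. Convergence to half-spaces is also the main step in recent work on radial measures [11].

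The second is the stability theorem of Barchiesi, Brancolini and Julin [12]. Following Eldan [13], they use the barycenter to measure the distance to a half-space. They show that a minimizer of a penalized perimeter is invariant in the directions orthogonal to its barycenter. The idea of looking in these directions is theirs. They carry it out through existence and regularity of minimizers and a second variation formula.

Our contribution is to connect these two ideas by inequalities (5) and (6) below, which make both convergence and minimizers unnecessary. We are not aware of an earlier proof that does so. The remaining ingredients are classical. They are the one-dimensional inequality (see [14] for log-concave measures), the use of a bounded monotone quantity such as the moment of inertia in Steiner symmetrization, and the exponential-moment proof of the "level-one" inequality, which we use to estimate a Gaussian quantile.

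## 3 Definitions and notations

Write $\nu_d$ for the standard Gaussian measure on $\mathbb R^d$ and $|\cdot|$ for the Euclidean norm. Let $\varphi$ and $\Phi$ be the density and distribution function of $\nu_1$. We extend both to $\pm\infty$ by continuity, so that $\Phi^{-1}(0)=-\infty$ and $\Phi^{-1}(1)=\infty$. For $A\subseteq\mathbb R^d$ and $r>0$, the open $r$-neighborhood of $A$ is
$$A_r=\{z:\ |z-z'|<r\text{ for some }z'\in A\}.$$

The model is that of [1]. A data point is $x=g(z)$, where $z\sim\nu_d$ and $g:\mathbb R^d\to\mathbb R^m$. The space $\mathbb R^m$ carries an arbitrary norm $\|\cdot\|$. A classifier $f:\mathbb R^m\to\{1,\dots,K\}$ has classes $C_i=f^{-1}(i)$. Their preimages $B_i=g^{-1}(C_i)$ are assumed measurable, so that $\mathbb P(C_i)=\nu_d(B_i)$ is defined. The **in-distribution robustness** at $x$ is
$$r_{\rm in}(x)=\inf\{\|g(z')-x\|:\ f(g(z'))\ne f(x)\}.$$

**Assumption 1.** There is an increasing invertible function $\omega$ such that $\|g(z)-g(z')\|\le\omega(|z-z'|)$ for all $z,z'$.

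We allow $\omega(0)>0$, so $g$ may be discontinuous. Each lower bound on a probability is proved by exhibiting a measurable subset of the event, so no further regularity is needed.

## 4 Analysis of the robustness

### 4.1 Upper bounds on robustness

**Theorem 1** (after [1, Theorem 1]). *Let $f$ be any classifier and let $\eta$ be in the range of $\omega$. Put $\rho=\omega^{-1}(\eta)$ and $a_{\ne i}=\Phi^{-1}(1-\mathbb P(C_i))$. Then*
$$\mathbb P(r_{\rm in}(x)\le\eta)\ \ge\ \sum_{i=1}^K\big(\Phi(a_{\ne i}+\rho)-\Phi(a_{\ne i})\big).\tag{1}$$
*If every class has probability at most $1/2$, then*
$$\mathbb P(r_{\rm in}(x)\le\eta)\ \ge\ 1-e^{-\rho^2/2}.\tag{2}$$
*If $K\ge5$ and every class has probability $1/K$, then*
$$\mathbb P(r_{\rm in}(x)\le\eta)\ \ge\ 1-e^{-\rho^2/2}\,e^{-\rho\sqrt{\log\left(\frac{K^2}{4\pi\log K}\right)}}.\tag{3}$$

All proofs are given in Appendix A.

**Remark 1. Comparison with the original statement.** Bound (1) is exactly that of [1]. Bounds (2) and (3) appear there in a weaker form, with $\sqrt{\pi/2}$ in front of the exponentials. In addition, the last exponent in (3) is printed in [1] with $\eta$ in place of $\rho$. That version follows from (3) whenever $\rho\ge\eta$. It is false for general $\omega$, as Appendix B shows.

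**Remark 2. Where the difficulty lies.** Take $K=2$, let $g$ and $\omega$ be identity maps, and let $C_1$ be a bounded smooth set of measure $\Phi(a)$. Dividing (1) by $2\eta$ and letting $\eta\to0$ shows that $C_1$ has Gaussian perimeter at least $\varphi(a)$. So the theorem itself contains sharp isoperimetry, and an ordinary concentration bound cannot replace it.

### 4.2 Neighborhoods in the latent space

For $r>0$ and $p\in[0,1]$, let
$$R_r(p)=\Phi(\Phi^{-1}(p)+r).$$
This is the measure of the $r$-neighborhood of a half-space of measure $p$.

**Theorem 2** (Gaussian isoperimetry [2, 3]). *For every measurable $A\subseteq\mathbb R^d$ and every $r>0$, we have $\nu_d(A_r)\ge R_r(\nu_d(A))$.*

**Remark 3. Idea of the proof.** Define the *deficit* and the (unnormalized) *barycenter* of $A$ by
$$D(A)=R_r(\nu_d(A))-\nu_d(A_r),\qquad b(A)=\int_A z\,d\nu_d(z).$$
Choose a direction orthogonal to $b(A)$. On each line in that direction, replace $A$ by a half-line of the same Gaussian measure, and call the result $A^*$. Let $V$ be the average variance of the indicator of $A$ on these lines.

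Symmetrization does not decrease the deficit. It also adds to $b(A)$ an orthogonal vector of length at least $V/2$. Since barycenters are bounded, $V$ must eventually be small if we repeat the operation. But a set with small $V$ hardly depends on the chosen direction, so the inequality in dimension $d-1$ forces its deficit to be small.

## 5 Discussion

The robustness bound of [1] rests on three elementary properties of the Gaussian measure. It is a product measure, it is rotation invariant, and the ratio $\varphi(t+r)/\varphi(t)$ decreases in $t$.

Compared with Ehrhard's proof, the saving is that the symmetrized sets need not converge, and no half-space ever has to be identified. We follow one number for finitely many steps. Compared with the proofs through Bobkov's inequality, the saving is that we work with sets and their neighborhoods throughout. There is no functional inequality to verify and no passage back from functions to sets. The argument does not identify the cases of equality, which are not part of Theorem 1.

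## A Proofs

### A.1 Useful results

**Lemma 1.** *Let $r>0$.*

*(a) The map $R_r$ is an increasing concave bijection of $[0,1]$. It is subadditive: $R_r(\sum_jp_j)\le\sum_jR_r(p_j)$ for any finite or countable family $p_j\ge0$ with $\sum_j p_j\le1$.*

*(b) If $c\in\mathbb R$ and $c\le a\le\infty$, then $\Phi(-a-r)\le e^{-r^2/2-cr}\,\Phi(-a)$.*

*Proof.* Both parts come from the identity $\varphi(t+r)=e^{-r^2/2-tr}\varphi(t)$.

(a) The map $R_r$ is continuous and fixes $0$ and $1$. Its derivative at $\Phi(t)$ is $e^{-r^2/2-tr}$, which is positive and decreasing in $t$. If $P=\sum_jp_j>0$, concavity gives $R_r(p_j)\ge(p_j/P)R_r(P)$, and we sum over $j$.

(b) Integrate the identity over $t>a$, where $e^{-tr}\le e^{-cr}$. ∎

### A.2 Proof of Theorem 2

We may assume that $A$ is Borel, by passing to a Borel subset of the same measure. We use induction on $d$ and write $R=R_r$.

**Step 1: the line.** Let $d=1$, and let $J=(\alpha,\beta)$ be a component of the open set $A_r$, possibly unbounded. Then $\beta-\alpha\ge2r$ and $A\cap J\subseteq[\alpha+r,\beta-r]$. So the half-lines $(-\infty,\alpha+r)$ and $(\beta-r,\infty)$ are disjoint and miss $A\cap J$. By subadditivity,
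$$1-\nu_1(A\cap J)\ \ge\ R(\Phi(\alpha))+R(\Phi(-\beta))\ \ge\ R(1-\nu_1(J)).$$
Since $\Phi^{-1}(1-p)=-\Phi^{-1}(p)$, this is equivalent to $\nu_1(J)\ge R(\nu_1(A\cap J))$. Summing over the components and using subadditivity again gives $\nu_1(A_r)\ge R(\nu_1(A))$.

From now on $d\ge2$. Rotations preserve $D(A)$ and $|b(A)|$, so we rotate $A$ to make **the last coordinate of $b(A)$ zero**. Write points as $(y,t)\in\mathbb R^{d-1}\times\mathbb R$. Denote the sections of a set $E$ by $E(y,\cdot)\subseteq\mathbb R$ and $E(\cdot,t)\subseteq\mathbb R^{d-1}$. Put
$$p(y)=\nu_1(A(y,\cdot)),\qquad h(y)=\Phi^{-1}(p(y)),\qquad V=\int p(1-p)\,d\nu_{d-1}.$$

**Step 2: symmetrization does not decrease the deficit.** For a Borel set $E$, let
$$E^*=\{(y,t):\ \Phi(t)<\nu_1(E(y,\cdot))\}.$$
By Fubini's theorem, $E^*$ is Borel and has the same measure as $E$. Note that $A^*=\{(y,t):t<h(y)\}$.

We claim that $(A^*)_r\subseteq(A_r)^*$. Let $(y',t')$ be at distance less than $r$ from a point $(y,t)\in A^*$, and put $s=\sqrt{r^2-|y-y'|^2}>|t-t'|$. The section $A_r(y',\cdot)$ contains the $s$-neighborhood of $A(y,\cdot)$. By Step 1, its measure is at least $\Phi(h(y)+s)>\Phi(t')$. This proves the claim. Hence $\nu_d((A^*)_r)\le\nu_d(A_r)$, and so
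$$D(A^*)\ge D(A).\tag{4}$$

**Step 3: symmetrization lengthens the barycenter.** The first $d-1$ coordinates of $b(A)$ and $b(A^*)$ agree, since both are given by $\int y\,p(y)\,d\nu_{d-1}(y)$. The last coordinate of $b(A)$ is zero, while that of $b(A^*)$ is
$$\int\!\!\int_{-\infty}^{h(y)}t\,\varphi(t)\,dt\,d\nu_{d-1}(y)=-\int\varphi(h)\,d\nu_{d-1}.$$
Lemma 1(b) with $a=c=0$ gives
$$p(1-p)\le\Phi(-|h|)\le\tfrac12e^{-h^2/2}\le2\varphi(h),$$
the cases $h=0,\pm\infty$ being immediate. Therefore
$$|b(A^*)|^2\ \ge\ |b(A)|^2+V^2/4.\tag{5}$$

**Step 4: $V$ controls the deficit.** For $t\in\mathbb R$, let
$$q(t)=\nu_{d-1}(A(\cdot,t)),\qquad w(t)=\int_{y\notin A(\cdot,t)}p(y)\,d\nu_{d-1}(y).$$
Since $\nu_d(A)=\int p\,d\nu_{d-1}$ and $p\le1$, we have $\nu_d(A)\le q(t)+w(t)\le1$. The section $A_r(\cdot,t)$ contains the $r$-neighborhood of $A(\cdot,t)$. Subadditivity and the induction hypothesis thus give
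$$R(\nu_d(A))\ \le\ R(q(t))+R(w(t))\ \le\ \nu_{d-1}(A_r(\cdot,t))+R(w(t)).$$
Integrate with respect to $\nu_1$. We have $\int w\,d\nu_1=V$ by Fubini's theorem, so Jensen's inequality yields
$$D(A)\le R(V).\tag{6}$$

**Conclusion.** Suppose that some Borel set has deficit $\delta>0$, and let $\varepsilon=R^{-1}(\delta)>0$. Take any Borel set $A$ with $D(A)\ge\delta$, rotated as above. By (6), it has $V\ge\varepsilon$. By (4) and (5),
$$D(A^*)\ge\delta\qquad\text{and}\qquad|b(A^*)|^2\ge|b(A)|^2+\varepsilon^2/4.$$
Rotating and symmetrizing more than $4d/\varepsilon^2$ times therefore produces a set $E$ with $|b(E)|^2>d$. This is impossible, because $|b(E)|^2\le\int|z|^2\,d\nu_d=d$. ∎

### A.3 Proof of Theorem 1

All three lower bounds are zero when $\rho=0$, so assume $\rho>0$.

Let $G_i=(B_i^c)_\rho\setminus B_i^c$, a subset of $B_i$. Since $\nu_d(B_i^c)=\Phi(a_{\ne i})$, Theorem 2 gives
$$\nu_d(G_i)\ge\Phi(a_{\ne i}+\rho)-\Phi(a_{\ne i}).$$
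For $z\in G_i$ there is $z'\notin B_i$ with $|z-z'|<\rho$. The points $g(z)$ and $g(z')$ have different labels, and $\|g(z)-g(z')\|\le\omega(\rho)=\eta$. So $r_{\rm in}(g(z))\le\eta$ on the disjoint sets $G_1,\dots,G_K$, which proves (1).

The numbers $\Phi(-a_{\ne i})=\mathbb P(C_i)$ sum to $1$. If $a_{\ne i}\ge c$ for all $i$, then by Lemma 1(b) the right side of (1) satisfies
$$1-\sum_{i=1}^K\Phi(-a_{\ne i}-\rho)\ \ge\ 1-e^{-\rho^2/2-c\rho}.\tag{7}$$
When every class has probability at most $1/2$, we can take $c=0$. This proves (2).

For (3), every $a_{\ne i}$ equals $a=\Phi^{-1}(1-1/K)>0$. Let $T\sim\nu_1$ and $\lambda=\mathbb E[T\mid T>a]=K\varphi(a)$. Jensen's inequality gives
$$e^{\lambda^2}\le\mathbb E[e^{\lambda T}\mid T>a]\le K\,\mathbb E\,e^{\lambda T}=Ke^{\lambda^2/2}.$$
Hence $K^2e^{-a^2}/(2\pi)=\lambda^2\le2\log K$, that is,
$$a^2\ge\log\frac{K^2}{4\pi\log K}.$$
The right side is positive for $K\ge5$. Taking its square root as $c$ in (7) proves (3). ∎

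## B Toy example: the exponent in (3)

Let $d=m=1$, $g(z)=Lz$ and $\omega(t)=Lt$, with $L>0$. Choose $f$ so that $B_1,\dots,B_5$ are consecutive intervals of Gaussian measure $1/5$. Take $\eta=L$, so that $\rho=1$.

Every $z>\Phi^{-1}(4/5)+1$ has $r_{\rm in}(g(z))>\eta$. Hence, for all $L$,
$$\mathbb P(r_{\rm in}(x)\le\eta)\le\Phi\big(\Phi^{-1}(4/5)+1\big)<1.$$
With $\eta$ in place of $\rho$ in the last exponent of (3), the lower bound would tend to $1$ as $L\to\infty$, with or without the factor $\sqrt{\pi/2}$. The correction in Remark 1 is therefore necessary.
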